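# Inference on Counterfactual Distributions from Inference on Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform inference on a counterfactual distribution usually rests on a functional central limit theorem proved separately for each estimator. We show that, with i.i.d. data and a scalar outcome, limit theory for means is enough. Suppose that an estimator of the distribution has a limit law, at a rate $n^\gamma$ with $0<\gamma\le1/2$, for the mean of each fixed transformation of the outcome having moments of all orders. The estimator need not converge uniformly at that rate. We construct a sample-splitting modification that obeys a functional limit theorem on the whole real line, with no entropy or uniform remainder conditions. Subsampling gives simultaneous bands when the supremum of the limit has a continuous law. If the scalar limits are centered Gaussian, a slowly growing tuning parameter preserves them, so efficiency is retained.

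We also prove a finite-sample inequality of Dvoretzky–Kiefer–Wolfowitz type. Suppose that an estimated probability distribution has error at most $r$, with probability $0.95$, for the mean of each transformation bounded by one. Then the pointwise median of $O(\log^*(1/r))$ independent copies is uniformly within $2r$ of the truth with high probability, where $\log^*$ is the iterated logarithm. This order is exact for the median, while a single copy can lose a factor $\log(1/r)$ however it is processed. For arbitrary estimators of means under a common mean squared error bound, a power of $\log\log N$ suffices on $N$ thresholds.

## 1. Introduction

Many questions in empirical economics concern a distribution that is never observed, such as the wages women would earn under the pay schedule of men. Statements about inequality, quantile effects or stochastic dominance involve this distribution at all thresholds at once. Chernozhukov, Fernández-Val and Melly (2013, CFM hereafter) gave the standard theory for such statements. They assume a functional central limit theorem for the estimators of the conditional and covariate distributions, and verify it for quantile and distribution regression. Far more is known about counterfactual *means*, but each result about means has needed a new empirical process argument before it could be used for distributions.

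The objective of this paper is to make that step automatic. We treat the estimator of means as a black box and run it on separate parts of an i.i.d. sample. Nothing depends on how the counterfactual is identified.

The paper has two sets of results. The first concerns *additive* estimators, which integrate the outcome against an estimated measure. Theorem 4.1 shows that accuracy for each bounded transformation of the outcome implies uniform accuracy for the pointwise median of about $\log^*n$ subsample estimators. Theorem 4.2 shows that a limit law for each fixed transformation with all moments implies a functional limit law for a modified estimator. Bounded transformations suffice if the estimator is asymptotically linear with a remainder of relative order $(\log^*n)^{-3}$ and its influence function obeys a moment bound. The asymptotic hypotheses are imposed on one transformation at a time, and the outcome can be continuous, discrete or mixed.

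The second set concerns the boundaries of this principle. Theorem 4.4 covers estimators that are not additive, such as those that refit a nonlinear learner for each outcome, at the cost of a power of $\log\log n$. Theorem 4.5 shows that one copy of an estimator is not enough, and that no rule which combines copies threshold by threshold can do with fewer than order $\log^*(1/r)$ of them at accuracy $r$. We do not know whether other rules can remove these slowly growing factors when only bounded transformations are controlled.

The paper contributes to the literature on uniform inference for distributional effects. Donald and Hsu (2014) treat reweighting, and Belloni, Chernozhukov, Fernández-Val and Hansen (2017) treat high-dimensional first stages. Recent work, such as Hirata, Byambadalai, Oka and Yasui (2026), imposes first-stage rates that are uniform in the threshold, together with entropy conditions. Kallus, Mao and Uehara (2024) avoid a continuum of first stages by targeting a single quantile. Our hypotheses are not nested with these. We need no uniformity in the threshold for additive estimators, but we use transformations other than threshold indicators.

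The methods have several precedents. Taking medians across blocks goes back to Nemirovsky and Yudin (1983), and with a union bound it needs of order $\log n$ blocks here. Lugosi and Mendelson (2019) give uniform versions for sample means. Bartl and Mendelson (2025) combine robust means with chaining, and our Algorithm 2 applies that idea to a black box. Deducing tightness from the uniform boundedness principle is in the spirit of Mitoma (1983). We use the factorization theorem of Nikishin (1970) and Maurey (1974). For additive estimators, the one-copy logarithmic bound is essentially that of Maurey and Nahoum (1973) and Bennett (1976). The iterated logarithm also appears in the private release of thresholds (Bun, Nissim, Stemmer and Vadhan, 2015). The main new ingredient is Lemma B.1, which shows that independent copies of an additive estimator can rarely oscillate at the same place and scale.

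Section 2 gives the setting and Section 3 the procedures. Section 4 contains the general theory, and Section 5 verifies its conditions for debiased estimators. Section 6 concludes. Proofs are in the Appendix.

## 2. The Setting

### 2.1. Counterfactual distributions and means

The observations $Z_1,\dots,Z_n$ are i.i.d. and include a real outcome $Y$ with distribution $\pi$. The target $\mu$ is a probability distribution on $\mathbb R$, or a difference of two. We write
$$\mu(f)=\int f\,d\mu,\qquad F(y)=\mu((-\infty,y]),$$
and $\|\cdot\|$ for the supremum over $y\in\mathbb R$. Sets are identified with their indicators. An *interval* is a set $(a,b]$ with $-\infty\le a\le b<\infty$.

In the leading example, $Z=(D,X,Y)$ with $D\in\{0,1\}$ a population label, and
$$\mu(f)=E\big[\,E\{f(Y)\mid X,D=0\}\mid D=1\big].\tag{2.1}$$
Then $F$ is the distribution $F_{Y\langle0|1\rangle}$ of CFM, and $\mu(f)$ is an ordinary counterfactual mean for the outcome $f(Y)$.

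### 2.2. Types of estimators

Let $T_n(f)$ be an estimator of $\mu(f)$. For a known $\gamma\in(0,1/2]$, put
$$\nu_n(f)=n^\gamma\{T_n(f)-\mu(f)\}.$$
We call $T_n$ *additive* if $T_n(f)=\widehat\mu_n(f)$ for a random signed measure $\widehat\mu_n$ with total variation $|\widehat\mu_n|(\mathbb R)\le2^n$. If this crude bound holds only with probability approaching one, we set $\widehat\mu_n=0$ where it fails.

Every estimator of the form $\sum_iW_if(Y_i)$, with weights that do not depend on $f$ and obey this bound, is additive. Reweighting, matching, balancing and linear regression adjustment have this form. Any estimator that returns a proper distribution function is also additive.

### 2.3. Why a modification is needed

Let $Z_i=(Y_i,U_i)$ be uniform on $[0,1]^2$ and let $\mu=\pi$. Add to the empirical distribution of $Y$ the signed measure $(n\log n)^{-1/2}\zeta$, where
$$\zeta(dy)=-2\sum_{k=1}^n\sin\{2\pi k(y-U_1)\}\,dy,\qquad y\in[0,1].$$
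(In trigonometric formulas and Section D.2, $\pi$ is the usual constant.) Section D.2 shows that $E\zeta(f)^2\le\int_0^1f^2$, while the distribution function of $\zeta$ has supremum norm at least a constant times $\log n$. The resulting estimator is efficient for every square integrable $f$. Its uniform error is nevertheless at least of order $\sqrt{\log n/n}$.

## 3. Estimation and Inference Methods

Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most one. For example, $\log^*x\le5$ for $x\le2^{65536}$.

**Algorithm 1 (Pointwise median).** Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations. Estimate $F(y)$ in each block. Let $\overline F_{n,K}(y)$ be the median of the $K$ estimates.

The second procedure uses most of the sample on a coarse grid, and uses medians only for finer increments. Let $\mathcal S_1\subset\mathcal S_2\subset\cdots$ be finite subsets of $\mathbb R$. Let $[y]_j$ be the largest point of $\mathcal S_j\cup\{-\infty\}$ not exceeding $y$. We require, for some constant $C$,
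$$|\mathcal S_j|\le2^j,\qquad \sup_y\pi\big(([y]_j,y]\big)\le Cj2^{-j}.\tag{3.1}$$

This holds almost surely when $\mathcal S_j$ consists of the first $2^j$ outcomes in an independent sample. Indeed, the largest spacing of $N$ uniform variables exceeds $3\log N/N$ with probability at most $(N+1)N^{-3}$, and the Borel–Cantelli lemma applies. Only $o(n)$ such outcomes are used. We condition on them throughout.

**Algorithm 2 (Chained median).** Choose integers $2\le j_0<J$. Put
$$K_j=4j+5,\qquad\theta_j=\frac1{j^2K_j},\qquad\theta_0=1-\sum_{j\ge j_0}j^{-2}.$$

1. Form one block of size $\lfloor\theta_0n\rfloor$. For each $j_0\le j\le J$, form $K_j$ blocks of size $\lfloor\theta_jn\rfloor$. All blocks are disjoint. Let $T^{0}$ and $T^{jk}$ be the estimators computed on them.
2. Let $I_j(y)=([y]_j,[y]_{j+1}]$ for $j<J$, and $I_J(y)=([y]_J,y]$. Empty intervals are estimated by zero.
3. Report
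$$\widetilde F_n(y)=T^0\big((-\infty,[y]_{j_0}]\big)+\sum_{j=j_0}^J\operatorname*{med}_{k\le K_j}T^{jk}\big(I_j(y)\big).$$

**Algorithm 3 (Simultaneous bands).** Choose $b\to\infty$ with $b/n\to0$. Compute $\widetilde F_b$ on all ordered subsamples of size $b$, using the same grids. Let $\widehat c$ be the $(1-\alpha)$-quantile of $b^\gamma\|\widetilde F_b-\widetilde F_n\|$. Report $\widetilde F_n^{\pm}=\widetilde F_n\pm\widehat c\,n^{-\gamma}$.

*Remark 3.1.* The numerical constants here and below are chosen to keep the proofs short. We make no claim about performance at conventional sample sizes.

## 4. Inference Theory under General Conditions

### 4.1. A uniform deviation bound

**Condition B.** *$T_n$ is additive, and $\nu_n(f)=O_P(1)$ for each fixed bounded Borel function $f$.*

**Theorem 4.1 (Uniform accuracy from accuracy for means).** *There is a universal constant $C_0$ with the following properties.*

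*(1) Let $\widehat\mu$ be a random signed measure on $\mathbb R$, and let $r>0$ and $V\ge1$. Suppose that $|\widehat\mu-\mu|(\mathbb R)\le Vr$ almost surely and*
$$P\{|\widehat\mu(f)-\mu(f)|>r\}\le1/20\quad\text{for each Borel }f\text{ with }|f|\le1.$$
*Let $\widehat F_1,\dots,\widehat F_K$ be the distribution functions of independent copies of $\widehat\mu$. If $K\ge C_0(1+\log^*V)$, then*
$$P\Big\{\big\|\operatorname*{med}_k\widehat F_k-F\big\|>2r\Big\}\le e^{-K/C_0}.$$

*(2) Under Condition B there is a constant $B$ such that, whenever $n\ge2$ and $C_0(3+\log^*n)\le K\le n$,*
$$P\big\{\|\overline F_{n,K}-F\|>B(K/n)^\gamma\big\}\le e^{-K/C_0}.$$

This is the first main result. When $\widehat\mu$ and $\mu$ are probability distributions, we can take $V=\max(1,2/r)$. For $\gamma=1/2$, part (2) gives deviations of order $\sqrt{t/n}$ with probability $e^{-t}$ once $t\gtrsim\log^*n$. In that range it has the form of the Dvoretzky–Kiefer–Wolfowitz inequality for a sample drawn directly from $\mu$.

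### 4.2. Functional limit theory

**Condition L.** *One of the following holds.*

*(a) $T_n$ is additive. Each Borel $f:\mathbb R\to[-\infty,\infty]$ with $\pi(|f|^q)<\infty$ for all $q\ge1$ is integrable under $|\mu|$ and, almost surely, under $|\widehat\mu_n|$. For each such $f$, $\nu_n(f)$ converges in distribution.*

*(b) $T_n$ is additive and $\gamma=1/2$. For each fixed bounded Borel $f$,*
$$\nu_n(f)=n^{-1/2}\sum_{i=1}^n\psi_f(Z_i)+O_P\{(\log^*n)^{-3}\}.$$
*Here $f\mapsto\psi_f$ is linear, $E\psi_f=0$, and $E\psi_f^2\le C\pi(|f|^q)^{2/q}$ for some constants $C$ and $q\ge1$.*

*(c) $T_n$ is arbitrary and $|\mu|\le C\pi$. For intervals $I$, the variables $\nu_n(I)$ converge in finite-dimensional distributions to a process that is additive in $I$. For some constants $C$ and $q\ge1$, all large $n$ and all intervals $I$,*
$$P\{|\nu_n(I)|>C\pi(I)^{1/q}\}\le1/20.$$

In each case $\nu_n$ has a finite-dimensional limit $G$ on intervals. In (a) and (b) this follows from the Cramér–Wold device. We abbreviate $G((-\infty,y])$ to $G(y)$.

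In cases (a) and (b), run Algorithm 2 with $J=9\log^*n$. In case (c), take $J=\lfloor\frac34\log_2n\rfloor$ and omit the term $j=J$.

**Theorem 4.2 (Functional limit law from scalar limit laws).** *Suppose that Condition L and (3.1) hold.*

*(1) For every fixed $j_0\ge2$, $n^\gamma(\widetilde F_n-F)\rightsquigarrow\mathbb Z_{j_0}$ in $\ell^\infty(\mathbb R)$, where*
$$\mathbb Z_{j_0}(y)=\theta_0^{-\gamma}G_0([y]_{j_0})+\sum_{j\ge j_0}\theta_j^{-\gamma}\operatorname*{med}_{k\le K_j}G_{jk}\big(([y]_j,[y]_{j+1}]\big).$$
*Here $G_0$ and the $G_{jk}$ are independent copies of $G$. The series converges uniformly almost surely, and the limit is tight.*

*(2) If $G$ is centered Gaussian, then it has a tight version in $\ell^\infty(\mathbb R)$, and $\mathbb Z_{j_0}\rightsquigarrow G$ as $j_0\to\infty$. Whenever $j_0=j_0(n)\to\infty$ sufficiently slowly,*
$$n^\gamma(\widetilde F_n-F)\rightsquigarrow G\quad\text{in }\ell^\infty(\mathbb R).$$

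This is the second main result. Case (a) requires no asymptotic linearity, no moments of the estimator and no rate for any remainder. In part (2) the modified estimator has the same limit at each threshold as the original one, so it is efficient whenever the original is. The admissible growth of $j_0(n)$ depends on the speed of the scalar convergence. Part (1) involves no such choice.

*Remark 4.1.* The theorem holds jointly for finitely many counterfactual distributions if their scalar limits hold jointly and the same blocks are used. The proof is unchanged, because its tail bounds apply to each component separately. Under part (2), the functional delta method then gives limit laws for Hadamard differentiable functionals, such as quantile effects under the density condition of CFM.

### 4.3. Validity of subsampling

**Theorem 4.3 (Simultaneous bands).** *In either part of Theorem 4.2, suppose that the supremum norm of the limit process has a continuous distribution function. Then*
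$$P\{\widetilde F_n^-(y)\le F(y)\le\widetilde F_n^+(y)\text{ for all }y\}\to1-\alpha.$$

When $\mu$ is a probability distribution, this event implies that its $\tau$-quantile lies between $\inf\{y:\widetilde F_n^+(y)\ge\tau\}$ and $\inf\{y:\widetilde F_n^-(y)\ge\tau\}$ for every $\tau$. This is the inversion used by Chernozhukov, Fernández-Val, Melly and Wüthrich (2020), and it needs no density.

### 4.4. Arbitrary estimators of bounded means

We now drop additivity, as well as the scaling in Condition L(c). Let $T(f)$ be any estimators, computed from one data set of any kind, such that
$$E\{T(f)-\mu(f)\}^2\le r^2\quad\text{for each step function }f\text{ with }|f|\le1.\tag{4.1}$$

**Theorem 4.4 (Estimators without additivity).** *Suppose that (4.1) holds, and let $\mathcal Y$ be a set of at most $N$ thresholds, where $N\ge16$.*

*(1) From one copy of $T$ one can construct $\widehat F$ with*
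$$E\max_{y\in\mathcal Y}|\widehat F(y)-F(y)|^2\le r^2(1+\log_2N)^2.$$
*If $T$ is linear in $f$, then $\widehat F(y)=T((-\infty,y])$.*

*(2) For a universal constant $C$, from $C(\log\log N)^2$ independent copies of $T$ one can construct $\check F$ with*
$$P\Big\{\max_{y\in\mathcal Y}|\check F(y)-F(y)|\le Cr\log\log N\Big\}\ge0.95.$$

**Corollary 4.1 (Rates for means and for distributions).** *Consider any i.i.d. model in which $|\mu|\le\kappa\pi$. Suppose that $T_m$ satisfies (4.1) with $r=r_m$ throughout the model, and is jointly measurable in the data and the jump points of $f$. Put $\ell_n=\log\log n$. For all large $n$ there is an estimator $\check F$ such that, throughout the model and with probability at least $0.9$,*
$$\|\check F-F\|\le C\ell_n\,r_{\lfloor n/(C\ell_n^2)\rfloor}+C\kappa\frac{\log n}n.$$

In such a model, a rate $n^{-\gamma}$ for bounded means therefore carries over to the entire distribution, up to a power of $\log\log n$. The construction averages over exponentially many outcomes and is meant as an existence result.

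### 4.5. Sharpness

Call $(\mu,\widehat\mu)$ an *$r$-accurate pair* if $\mu$ is a probability distribution on $[0,1]$, $\widehat\mu$ is a random probability distribution, and $E\{\widehat\mu(f)-\mu(f)\}^2\le r^2\int_0^1f^2$ for all square integrable $f$.

**Theorem 4.5 (Lower bounds).** *There is a universal $c>0$ such that the following hold for all sufficiently small $r$.*

*(1) For every map $\Phi$ from probability distributions to functions, there is an $r$-accurate pair with $\|\Phi(\widehat\mu)-F\|\ge cr\log(1/r)$ almost surely.*

*(2) Let $K=\lfloor c\log^*(1/r)\rfloor$. There is an $r$-accurate pair such that, for $K$ independent copies,*
$$P\Big\{\sup_y\min_{k\le K}\big(\widehat F_k(y)-F(y)\big)\ge Kr\Big\}\ge4/5.$$

Part (2) applies to every rule that reports, at each threshold, a value between the smallest and largest estimates. Such a rule needs of order $\log^*(1/r)$ copies to have uniform error $O(r)$. By Theorem 4.1, that many suffice.

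## 5. Inference Theory under Primitive Conditions

Consider (2.1). Let $p=P(D=1)>0$ and $e(x)=P(D=1\mid X=x)$, and put $w=e/(1-e)$ and $m_f(x)=E\{f(Y)\mid X=x,D=0\}$.

Split the sample into two halves. On each half, fit $\widehat w$ and a conditional probability distribution $\widehat F(\cdot\mid x)$ supported on the outcomes in that half. Forests, nearest neighbors and monotonized distribution regressions can all be used. Put $\widehat m_f(x)=\int f\,d\widehat F(\cdot\mid x)$. Evaluating each observation with the fits from the other half, define
$$T_n(f)=\frac{\sum_i\big[D_i\widehat m_f(X_i)+(1-D_i)\widehat w(X_i)\{f(Y_i)-\widehat m_f(X_i)\}\big]}{1\vee\sum_iD_i}.$$

**Condition M.** *The functions $w$ and $\widehat w$ take values in a fixed interval $[0,C]$. In the $L^2$ norm under the law of $X$, $\|\widehat w-w\|_2=o_P(1)$. For each fixed $f$ with all moments under $\pi$,*
$$\|\widehat m_f-m_f\|_2=o_P(1),\qquad\|\widehat w-w\|_2\,\|\widehat m_f-m_f\|_2=o_P(n^{-1/2}).$$

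**Theorem 5.1 (Validity of debiased counterfactual analysis).** *Under Condition M, Condition L(a) holds with $\gamma=1/2$. The limit $G$ is centered Gaussian with covariance $E\psi_f\psi_g$, where*
$$\psi_f=p^{-1}\big[D\{m_f(X)-\mu(f)\}+(1-D)w(X)\{f(Y)-m_f(X)\}\big].$$
*Hence both parts of Theorem 4.2 apply for any grids satisfying (3.1).*

The function $\psi_f$ is the efficient influence function (Hahn, 1998). Condition M is the familiar condition for a single mean (Chernozhukov et al., 2018), imposed one outcome at a time. The first stage need not be root-$n$ consistent or satisfy any uniform bound.

*Remark 5.1.* Smoothness conditions for means pass easily to all the outcomes in Condition L(a). Suppose that $Y$ has conditional density $g(y\mid x)$ with respect to $\pi$, and that $\int\|g(y\mid\cdot)\|_{\mathcal H}^{s}\,\pi(dy)<\infty$ for some $s>1$ and a Hölder norm $\|\cdot\|_{\mathcal H}$. Hölder's inequality then gives $\|m_f\|_{\mathcal H}<\infty$ for every $f$ with all moments.

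## 6. Conclusion and Directions for Future Work

With i.i.d. data, a functional limit theorem for a counterfactual distribution can be obtained from scalar limit theorems by modifying the estimator. Accuracy for bounded means alone gives uniform accuracy up to very slowly growing factors.

The main question left open is whether a fixed number of copies always suffices for bounded means when the rule may combine information across thresholds. Extensions to dependent data, and choices of tuning constants suited to moderate samples, also remain to be studied.

## Appendix A. Notation and Tools

The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal in Lemmas A.2 and B.1 and in Appendix D.

We use Hoeffding's inequality in the following form. If $K$ independent events each have probability at most $p$, then at least $(p+t)K$ of them occur with probability at most $e^{-2t^2K}$.

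The first lemma is the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) for maps into the space of random variables.

**Lemma A.1 (Uniform boundedness).** *Let $\mathcal L$ be a Fréchet space with topology given by norms $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$. Let $u_n$ be linear maps from $\mathcal L$ to random variables, each continuous in probability, with $u_n(f)=O_P(1)$ for every $f$. For each $\delta>0$ there are $q$ and $B$ such that $P\{|u_n(f)|>B\|f\|_q\}\le\delta$ for all $n$ and $f$.*

The second lemma is a form of the Nikishin–Maurey theorem. We include a proof because we need universal constants. Its second step is a known truncation argument for Grothendieck's inequality.

**Lemma A.2 (From probabilities to second moments).** *Let $\nu$ be a random signed measure whose total variation is bounded by a constant. Suppose that $P\{|\nu(f)|>1\}\le1/20$ whenever $|f|\le1$. Then there is an event $\Omega_0$, determined by $\nu$, with $P(\Omega_0)\ge4/5$ and $E[\nu(f)^2;\Omega_0]\le C$ whenever $|f|\le1$.*

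**Proof.** We work on the $\sigma$-field generated by $\nu$.

*Step 1 (A moment of order $1/2$).* Call an event $A$ of positive probability *bad* if $|\nu(f)|>1/P(A)$ on $A$ for some $|f|\le1$. Take a maximal family of disjoint bad events $A_i$, with associated functions $f_i$. The family is countable.

For a finite subfamily and independent random signs $\varepsilon_i$, the function $g=\sum_i\varepsilon_iP(A_i)f_i$ satisfies $|g|\le1$. On $A_i$, the $i$th term of $\nu(g)$ exceeds one in absolute value, so $|\nu(g)|>1$ for at least half of the sign patterns. Hence $P(\bigcup_iA_i)\le0.1$.

Let $\Omega_1$ be the complement of this union. By maximality, $P(\Omega_1\cap\{|\nu(f)|>t\})\le1/t$ for all $t>0$ and $|f|\le1$. Thus $E[|\nu(f)|^{1/2};\Omega_1]\le2$.

*Step 2 (Sums of squares).* Let $\mathcal Q$ be the set of variables $Q=\sum_i\nu(f_i)^2$, over finite families with $\sum_if_i^2\le1$ pointwise. It is convex. It is uniformly bounded, because $Q^{1/2}\le|\nu|(\mathbb R)$. Let $a=\sup_{Q\in\mathcal Q}E[Q^{1/4};\Omega_1]<\infty$.

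Given such a family, put $g=\sum_i\varepsilon_if_i$, $g'=g1\{|g|\le M\}$ and $g''=g-g'$. Pointwise, $E_\varepsilon(g'')^2\le E_\varepsilon g^4/M^2\le3/M^2$. Therefore $(M^2/3)E_\varepsilon\nu(g'')^2\in\mathcal Q$. By the Khintchine and Jensen inequalities,
$$Q^{1/4}\le CE_\varepsilon|\nu(g)|^{1/2}\le CE_\varepsilon|\nu(g')|^{1/2}+C\{E_\varepsilon\nu(g'')^2\}^{1/4}.$$
Taking expectations on $\Omega_1$ gives $a\le2CM^{1/2}+C(3/M^2)^{1/4}a$. A large universal $M$ yields $a\le C$.

*Step 3 (One event for all $f$).* By Markov's inequality, there is a universal $C_1$ with $P(Q\le C_1)\ge0.89$ for every $Q\in\mathcal Q$. The set of variables $0\le\phi\le1$ with $E\phi\ge0.89$ is convex and weakly compact in $L^2$. For each $Q$ it contains a $\phi$ with $E\phi Q\le C_1$. By Sion's minimax theorem, one $\phi$ has this property for all $Q$.

Take $\Omega_0=\{\phi\ge1/4\}$. Its complement has probability at most $0.11/0.75<1/5$, and $E[\nu(f)^2;\Omega_0]\le4C_1$. $\square$

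## Appendix B. Key Ingredient: Few Copies Oscillate at the Same Place

**Lemma B.1 (Reduction to a fixed finite set).** *Let $\nu$ satisfy the hypotheses of Lemma A.2, with $|\nu|(\mathbb R)\le V$ and $V\ge1$. Let $\nu_1,\dots,\nu_K$ be independent copies, with $K\ge32(1+\log^*V)$.*

*There is a nonrandom partition of $\mathbb R$ into at most $Ce^{K/200}$ connected cells, each containing its left endpoint when that is finite, with the following property. Let $\bar y\ge-\infty$ be the left endpoint of the cell containing $y$. With probability at least $1-Ce^{-cK}$, we can discard at most $K/4$ indices so that, for every $y$, at most $K/32$ of the remaining indices have*
$$|\nu_k((\bar y,y])|>Ce^{-cK}.$$

**Proof.** *Step 1 (Discarding copies).* Discard the copies for which the event $\Omega_0$ of Lemma A.2 fails. More than $K/4$ are discarded with probability at most $e^{-K/200}$.

Let $\xi=\nu1_{\Omega_0}/C$, with $C\ge1$ chosen so that $E\xi(f)^2\le1$ for $|f|\le1$. It suffices to treat its copies $\xi_k$.

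*Step 2 (A control measure).* For disjoint intervals $I_i$ and random signs,
$$\sum_iE\xi(I_i)^2=E_\varepsilon E\,\xi\Big(\sum_i\varepsilon_i1_{I_i}\Big)^2\le1.$$
Let $\Lambda(y)$ be the supremum of the left side over finite disjoint families in $(-\infty,y]$. Then $\Lambda$ is nondecreasing, $0\le\Lambda\le1$, and $E\xi((a,b])^2\le\Lambda(b)-\Lambda(a)$.

By right continuity of the distribution function of $\xi$ and bounded convergence, the same bound holds for the right-continuous version of $\Lambda$. Let $\lambda_1$ be the measure defined by this version. Letting $a\to-\infty$ shows that $E\xi(I)^2\le\lambda_1(I)$ for every interval.

Put $\lambda=(\lambda_1+E|\xi|/V)/2$. This nonrandom measure has mass at most one, and
$$E\xi(I)^2\le2\lambda(I),\qquad E|\xi|(A)\le2V\lambda(A)\tag{B.1}$$
for all intervals $I$ and Borel sets $A$.

*Step 3 (Cells and scales).* The cells of level $l$ are the sets on which $\lfloor2^l\lambda((-\infty,y])\rfloor$ is constant. There are at most $2^l+1$ of them, and each splits into at most two cells at the next level. By right continuity, each cell contains its left endpoint when that is finite.

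Let $y_l$ be the left endpoint of the level-$l$ cell containing $y$. For a level-$l$ cell $A$, let $A^\circ$ be $A$ without its left endpoint. Then $\lambda(A^\circ)\le2^{-l}$.

Set
$$l_0=16\max(8,\lfloor K/3200\rfloor),\qquad l_{i+1}=2^{l_i/16},\qquad s=\log^*V.$$
These levels are multiples of 16 and at least double at each step. The numbers $z_i=l_i/16-5$ satisfy $z_0\ge3$ and $z_{i+1}=2^{z_i+1}-5\ge2^{z_i}$. Hence $2^{l_s/16}\ge z_s\ge V$.

We take the cells of level $l_0$ as the partition, so that $\bar y=y_{l_0}$.

*Step 4 (One range of scales).* Fix $0\le i\le s$, write $l=l_i$, and let $A$ be a cell of level $l$. Define
$$O_A=\sup_{y\in A}|\xi((y_l,y_{l_{i+1}}])|\quad\text{if }i<s,\qquad O_A=|\xi|(A^\circ)\quad\text{if }i=s.$$

Suppose $i<s$. The interval $(y_l,y_{l_{i+1}}]$ is the disjoint union of the intervals $(y_h,y_{h+1}]$ for $l\le h<l_{i+1}$. For fixed $h$, the distinct nonempty intervals of this form are disjoint subsets of $A^\circ$. The Cauchy–Schwarz inequality and (B.1) give
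$$EO_A^2\le2l_{i+1}^2\,2^{-l}=2\cdot2^{-7l/8}.$$
If $i=s$, then (B.1) gives $EO_A\le2V2^{-l}\le2\cdot2^{-15l/16}$.

Call a copy *wild in $A$* if $O_A>2^{-l/16}$. In both cases Markov's inequality bounds the probability of this by $2\cdot2^{-3l/4}$. By independence, the probability that some level-$l$ cell has two wild copies is at most
$$(2^l+1)\binom K2\,4\cdot2^{-3l/2}\le4K^22^{-l/2}.$$

*Step 5 (All ranges).* Sum the last bound over $i$. With probability at least $1-Ce^{-cK}$, no cell at any of the levels $l_0,\dots,l_s$ has two wild copies.

Each $y$ lies in one cell at each of these levels. Thus at most $s+1\le K/32$ copies are wild in some cell containing $y$. For every other copy,
$$|\xi_k((\bar y,y])|\le\sum_{i=0}^s2^{-l_i/16}\le2\cdot2^{-l_0/16}\le Ce^{-cK}.\qquad\square$$

## Appendix C. Proofs of Theorems 4.1–4.3

### C.1. Proof of Theorem 4.1

For (1), apply Lemma B.1 to $\nu=(\widehat\mu-\mu)/r$. At a fixed left endpoint $\bar y$, more than $K/8$ copies have $|\nu_k((-\infty,\bar y])|>1$ with probability at most $e^{-2(3/40)^2K}\le e^{-K/100}$. A union bound over the endpoints costs at most $Ce^{-K/200}$.

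Hence, with probability at least $1-Ce^{-cK}$, at every $y$ all but $K(1/4+1/32+1/8)<K/2$ copies satisfy $|\nu_k((-\infty,y])|\le1+Ce^{-cK}$. The median satisfies the same bound. Taking $C_0$ large proves (1).

For (2), apply Lemma A.1 to the Banach space of bounded Borel functions. There is $B_0\ge1$ with $P\{|\nu_m(f)|>B_0\}\le1/20$ for all $m$ and all $|f|\le1$. Use (1) with $m=\lfloor n/K\rfloor\ge n/(2K)$ and $r=B_0m^{-\gamma}$. Since $m^\gamma(2^m+2)\le2^{2^n}$, we can take $V=2^{2^n}$, for which $\log^*V=2+\log^*n$. $\square$

### C.2. Proof of Theorem 4.2

*Step 1 (Uniform scalar bounds).* Put $\epsilon_m=(\log^*m)^{-3}$ in case (b), and $\epsilon_m=0$ otherwise. We claim that there are $B\ge1$ and $q$ such that, for all large $m$ and all intervals $I$,
$$P\big\{|\nu_m(I)|>B\pi(I)^{1/q}+B\epsilon_m\big\}\le1/20.\tag{C.1}$$
In cases (a) and (b) we also claim that
$$P\{|\nu_m(f)|>B\}\le1/20\quad\text{for }|f|\le1.\tag{C.2}$$

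In case (c), (C.1) is assumed. In case (b), apply Lemma A.1 to the remainder divided by $\epsilon_m$, as a linear map on bounded Borel functions, and apply Chebyshev's inequality to the leading term.

In case (a), take $\mathcal L=\bigcap_qL^q(\pi)$. If $\pi(A)=0$, integrability of $\infty\cdot1_A$ gives $|\widehat\mu_m|(A)=|\mu|(A)=0$ almost surely. So $\nu_m$ is well defined on $\mathcal L$.

To check continuity, let $f_i\to0$ in $\mathcal L$. Every subsequence has a further subsequence for which $\sum_i|f_i|\in\mathcal L$. This sum is almost surely integrable under $|\widehat\mu_m|+|\mu|$, so $\nu_m(f_i)\to0$ almost surely along it. Lemma A.1 now gives both claims.

*Step 2 (Levels below $J$).* Write
$$n^\gamma(\widetilde F_n-F)=\Delta_{n0}+\sum_{j=j_0}^J\Delta_{nj},$$
where the terms are the scaled errors of the corresponding terms in Algorithm 2. Let $m_j=\lfloor\theta_jn\rfloor$. For large $n$ and all $j\le J$, we have $m_j\ge\sqrt n$, $(n/m_j)^\gamma\le Cj^{3/2}$ and $\epsilon_{m_j}\le C\epsilon_n$.

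For $j<J$ there are at most $2^{j+1}+1$ intervals $I_j(y)$. By Hoeffding's inequality, the median error on one of them exceeds the bound in (C.1) with probability at most $e^{-0.405K_j}$. Since $(2^{j+1}+1)e^{-0.405K_j}\le2^{-j}$, (3.1) gives
$$P\Big[\|\Delta_{nj}\|>Cj^{3/2}\{(j2^{-j})^{1/q}+\epsilon_n\}\Big]\le2^{-j}.\tag{C.3}$$
Moreover, $\epsilon_n\sum_{j\le J}j^{3/2}\to0$. Consequently, for every $\eta>0$,
$$\lim_{i\to\infty}\limsup_{n\to\infty}P\Big\{\sum_{i\le j<J}\|\Delta_{nj}\|>\eta\Big\}=0.\tag{C.4}$$

*Step 3 (The last level).* In case (c), $\|\Delta_{nJ}\|\le Cn^{1/2}J2^{-J}\to0$.

In cases (a) and (b), $K_J\ge32(3+\log^*n)$ for large $n$. By (C.2), Lemma B.1 applies to the $K_J$ copies of $\nu_{m_J}/B$, with $V=2^{2^n}$.

The intervals $([\bar y]_J,\bar y]$ form a nonrandom family of size at most $Ce^{K_J/200}$. As in Section C.1, with probability tending to one, at most $K_J/8$ copies violate the bound in (C.1) on any given member of this family.

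Fix $y$ and put $t=[y]_J$.

- If $\bar y\ge t$, then $[\bar y]_J=t$, and $(t,y]$ is the disjoint union of $([\bar y]_J,\bar y]$ and $(\bar y,y]$.
- If $\bar y<t$, then $\bar t=\bar y$, and $(t,y]=(\bar y,y]\setminus(\bar t,t]$.

In either case, at most a fraction $1/4+2/32+1/8<1/2$ of the copies is exceptional. With probability tending to one, therefore,
$$\|\Delta_{nJ}\|\le CJ^{3/2}\{(J2^{-J})^{1/q}+\epsilon_n+e^{-cJ}\}\to0.$$

*Step 4 (Part (1)).* For fixed $i$, the sum $\Delta_{n0}+\sum_{j_0\le j<i}\Delta_{nj}$ is a continuous function of finitely many block errors on fixed intervals. The blocks are independent. Hence this sum converges in distribution in $\ell^\infty(\mathbb R)$ to the corresponding partial sum of $\mathbb Z_{j_0}$.

By the portmanteau theorem, the $j$th term of $\mathbb Z_{j_0}$ obeys (C.3) with $\epsilon_n=0$. The Borel–Cantelli lemma gives almost sure uniform convergence of the series. Its values lie in a separable closed subspace, so it is tight. Step 3 and (C.4) now give (1).

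*Step 5 (Part (2)).* If $G$ is centered Gaussian, passing to the limit in (C.1) gives $\{EG(I)^2\}^{1/2}\le C\pi(I)^{1/q}$. The semimetric given by the $\pi$-mass between two points has polynomial covering numbers. By Dudley's theorem, $G$ has a tight version with paths that are uniformly continuous in this semimetric.

By (3.1), $G([\cdot]_{j_0})\to G$ uniformly almost surely. Also $\theta_0\to1$, and the series in $\mathbb Z_{j_0}$ is the tail of a uniformly convergent series. Thus $\mathbb Z_{j_0}\rightsquigarrow G$.

Let $d(n,j)$ be the bounded Lipschitz distance between the two sides of (1) when $j_0=j$. Choose increasing $n_i$ such that $d(n,j)\le1/i$ for all $j\le i$ and $n\ge n_i$. Any sequence $j_0(n)\to\infty$ with $j_0(n)\le\max\{i:n_i\le n\}$ has the stated property. $\square$

### C.3. Proof of Theorem 4.3

This is the argument of Politis and Romano (1994). Let $H$ be the distribution function of the norm of the limit.

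The fraction of ordered subsamples with $b^\gamma\|\widetilde F_b-F\|\le x$ is a U-statistic of degree $b$ with values in $[0,1]$. Its mean tends to $H(x)$, and its variance is at most $b/n$.

Replacing $F$ by $\widetilde F_n$ changes every subsample statistic by at most $b^\gamma\|\widetilde F_n-F\|=o_P(1)$. Since $H$ is continuous, the subsampling distribution function converges uniformly to $H$ in probability. Hence $H(\widehat c)\to1-\alpha$ in probability, and the coverage statement follows. $\square$

## Appendix D. Proofs of Theorems 4.4–4.5 and Corollary 4.1

### D.1. Proofs of Theorem 4.4 and Corollary 4.1

Rescale so that $r=1$.

*Step 1 (Disjoint intervals).* For a finite family $\mathcal I$ of disjoint intervals, put $f_\varepsilon=\sum_{I\in\mathcal I}\varepsilon_I1_I$ and
$$\widehat\mu_{\mathcal I}(I)=E_\varepsilon[\varepsilon_IT(f_\varepsilon)].$$
The error is $E_\varepsilon[\varepsilon_I\{T(f_\varepsilon)-\mu(f_\varepsilon)\}]$. Bessel's inequality and (4.1) give
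$$\sum_{I\in\mathcal I}E\{\widehat\mu_{\mathcal I}(I)-\mu(I)\}^2\le1.\tag{D.1}$$
If $T$ is linear, then $\widehat\mu_{\mathcal I}(I)=T(I)$.

*Step 2 (One copy).* Let $L=1+\lfloor\log_2N\rfloor$. The thresholds cut $(-\infty,\max\mathcal Y]$ into consecutive intervals. Group these into dyadic blocks of lengths $1,2,\dots,2^{L-1}$, and apply Step 1 to the blocks of each length.

Each $(-\infty,y]$ with $y\in\mathcal Y$ is a union of at most one block of each length. Let $\widehat F(y)$ be the sum of their estimates, and put $u=\widehat F-F$. By (D.1) and Minkowski's inequality, $E\max_{\mathcal Y}u^2\le L^2$. This proves (1).

By (D.1), the expected number of blocks with error larger than $1/L$ is at most $L^3$. Each block is used by a consecutive range of thresholds, and the other blocks contribute at most one to $|u(y)|$. So, with probability at least $0.99$, $\mathcal Y$ splits into at most $s=200L^3+1$ consecutive *pieces*, on each of which $u$ oscillates by at most 2. We condition on this copy and this event. The pieces are not known.

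*Step 3 (Reducing a set of thresholds).* Let $R=\lceil\log_2L\rceil$, and let $K$ be an odd integer equal to a sufficiently large multiple of $\log L$, up to rounding. Given $S\subset\mathcal Y$, put $b=\lceil|S|^{1/2}\rceil$. Split $S$ into at most $b$ consecutive groups of at most $b$ points.

Let $a(y)$ be the first point in the group of $y$. The intervals $(a(y),y]$ for which $y$ has a given position in its group are disjoint. With a fresh copy of $T$, estimate $F(y)$ by $T((-\infty,a(y)])$ plus the Step 1 estimate of $\mu((a(y),y])$ from this disjoint family.

This estimate has root mean squared error at most 2 at each $y$. By (D.1), the expected number of points at which its second term errs by more than one is at most $b$.

Let $F^S$ be the pointwise median of $K$ independent such estimates, and put $v=F^S-F$. With probability at least $1-2/(100R)$, both of the following hold:

- (i) There is a set of at most $100RKb$ points outside which $v$ oscillates by at most 2 within each group.
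- (ii) $|v|\le4$ at the first and last point of $S$ in every piece.

Property (i) follows from Markov's inequality. Property (ii) fails with probability at most $2se^{-K/8}$, by the Chebyshev and Hoeffding inequalities.

The difference $u-v=\widehat F-F^S$ is observed. Partition $S$ into the smallest possible number of consecutive *runs* on which it oscillates by at most 4. Let $S'$ be the set of first points of the runs. Cutting at the ends of pieces and groups, and around the exceptional points in (i), gives one admissible partition. Thus
$$|S'|\le s+b+200RKb\le A|S|^{1/2},\qquad A=CL^3.$$

The function $u$ oscillates by at most 16 on each run. This is clear for two points in the same piece. For $y<y'$ in different pieces, let $t$ be the last point of $S$ in the piece of $y$, and $t'$ the first in the piece of $y'$. Both lie in the run, so (ii) gives $|u(t)-u(t')|\le4+8$. Hence $|u(y)-u(y')|\le16$.

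*Step 4 (Iteration).* Start from $S_0=\mathcal Y$ and apply Step 3 a total of $R$ times, with fresh copies each time. If all rounds succeed, then $|S_R|\le A^2N^{2^{-R}}\le2A^2$.

Passing to the first point of the run in each round maps each $y$ to a known point $y^*\in S_R$, with $|u(y)-u(y^*)|\le16R$. On $S_R$, let $F^\dagger$ be the median of $K$ fresh direct estimates of $F$. It is within 2 of $F$ throughout $S_R$, except with probability $2A^2e^{-K/8}\le0.01$. Put
$$\check F(y)=\widehat F(y)-\widehat F(y^*)+F^\dagger(y^*).$$
With probability at least $0.96$, its error is at most $16R+2$ on $\mathcal Y$. We used $1+(R+1)K$ copies. This proves (2).

For the corollary, let $\mathcal Y$ consist of the outcomes in half of the sample, and form the copies from blocks of the other half. Extend $\check F$ as a right-continuous step function that is zero below $\min\mathcal Y$. By the spacing bound after (3.1), this adds at most $C\kappa\log n/n$ to the error, with probability tending to one uniformly over the model. $\square$

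### D.2. Proof of Theorem 4.5

We use the classical trigonometric sum $h_N(x)=\sum_{k=1}^N\cos(2\pi kx)/k$. It has mean zero and $\int_0^1h_N^2\le1$. Also $h_N(0)\ge\log N$, and $h_N(x)\ge\frac12\log N$ when $x$ is within $1/(6N)$ of an integer. Young's inequality for cosine sums states that $h_N\ge-1$.

For positive integers $M,N$ and $u\in[0,1]$, define on $[0,1]$
$$\zeta_{M,N,u}(dy)=-2\sum_{k=1}^N\sin\{2\pi k(My-u)\}\,dy.$$
This signed measure has mass zero and density bounded by $2N$. Its distribution function is
$$\frac{h_N(My-u)-h_N(-u)}{\pi M}.$$
For $U$ uniform on $[0,1]$, orthogonality in $U$ and Bessel's inequality in $y$ give
$$E\zeta_{M,N,U}(f)^2\le\int_0^1f^2.\tag{D.2}$$
Let $\mu_*$ be the uniform distribution on $[0,1]$.

*Part (1).* Take $N=\lfloor1/(2r)\rfloor$ and $\mu_u=\mu_*+r\zeta_{1,N,u}$. Each $\mu_u$ is a probability distribution. Its distribution function $F_u$ is at distance at least $d=r\log N/(2\pi)$ from that of $\mu_*$.

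If $\|\Phi(\mu_u)-F_u\|\ge d/2$ for some $u$, take $\mu=\widehat\mu=\mu_u$. Otherwise take $\mu=\mu_*$ and $\widehat\mu=\mu_U$. This pair is $r$-accurate by (D.2), and its error is at least $d/2$ by the triangle inequality.

*Part (2).* Set $M_1=2$ and, for $j\le K$,
$$\rho_j=\frac{2^{-j}}{\pi M_j},\qquad N_j=\lceil e^{6K/\rho_j}\rceil,\qquad M_{j+1}=6M_jN_j.$$
The numbers $x_j=K2^jM_j$ satisfy $x_{j+1}=12x_j\lceil e^{6\pi x_j}\rceil$. Hence $\log^*(2N_K)\le CK$, and $2rN_K\le1$ if $c$ is small. Then
$$\widehat\mu=\mu_*+r\sum_{j=1}^K2^{-j}\zeta_{M_j,N_j,U}$$
is a probability distribution, and $(\mu_*,\widehat\mu)$ is $r$-accurate by (D.2).

Let $U_1,\dots,U_K$ generate the copies. The inequality $\rho_kh_{N_k}(M_ky-U_k)\ge3K$ holds on closed segments of length $2/M_{k+1}$ that repeat with period $1/M_k$. Every segment of length $2/M_k$ contains one of them. Starting from $[0,1]$ and choosing nested segments, we find a point $y$ at which this inequality holds for every $k\le K$.

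At this point, since $h_N\ge-1$ and $\sum_j\rho_j\le1/\pi$,
$$\frac{\widehat F_k(y)-F(y)}r\ge3K-1-\Big|\sum_j\rho_jh_{N_j}(-U_k)\Big|.$$
The last term has second moment at most $\pi^{-2}$. It is therefore at most $\sqrt K$ for all $k$, with probability at least $1-\pi^{-2}>4/5$. On that event the right side is at least $K$. $\square$

## Appendix E. Proof of Theorem 5.1

The estimator is a signed measure on the sample outcomes with total variation at most $Cn$, and $\mu\le C\pi$. This gives additivity and the integrability required in Condition L(a).

Fix $f$ with all moments, and put
$$\varphi(m,v)=D\{m(X)-\mu(f)\}+(1-D)v(X)\{f(Y)-m(X)\}.$$
Given the training half,
$$E\varphi(\widehat m_f,\widehat w)=E[(1-D)(w-\widehat w)(\widehat m_f-m_f)]=o_P(n^{-1/2}).$$
Moreover,
$$\|\varphi(\widehat m_f,\widehat w)-\varphi(m_f,w)\|_2\le C\|\widehat m_f-m_f\|_2+\|\widehat w-w\|_4\,\|f(Y)-m_f(X)\|_4=o_P(1),$$
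because $\widehat w-w$ is bounded and tends to zero in $L^2$.

Apply Chebyshev's inequality conditionally on each half, and use $n^{-1}\sum_iD_i\to p$. This gives $\nu_n(f)=n^{-1/2}\sum_i\psi_f(Z_i)+o_P(1)$. The central limit theorem completes the proof. $\square$
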